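\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mask}{\mathsf{M}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\aha}{\mathtt{aha}}
\newcommand{\finding}[2]{\begin{center}\fbox{\parbox{0.94\linewidth}{\textit{\textbf{Finding #1}: #2}}}\end{center}}

\title{On Generating Without Scratch Tokens:\\ Order, Insertion, and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yang} showed that masked diffusion with an insert operation generates the two-sided Dyck language, which constant-depth autoregressive models cannot do unless $\mathsf{TC}^0=\mathsf{NC}^1$. They suggested that vanilla Masked Diffusion Models (MDM) face a similar obstacle. We show that they do not. For \emph{every} context-free language, a vanilla MDM with one fixed Transformer, breaking confidence ties at random, generates exactly that language with no scratch tokens. It stores the derivation in the pattern of remaining masks. We then identify what insertion does add. We give a task over three output symbols that a fixed Transformer samples exactly using insertion. Assuming collision-resistant hashing, every polynomial-size any-order sampler has total variation error $1-n^{-\omega(1)}$ on it, even with a randomized adaptive order and $n^{1-\gamma}$ bits of private memory. Finally, inserting masks and unmasking them suffices, with polynomial-size networks, to approximate every efficient sampler whose seed is a small constant fraction of its output. Inserting tokens directly does not suffice if one-way functions exist, even over a binary vocabulary. This answers a question of \citet{arnon}.
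\end{abstract}

\section{Introduction}

A model that builds an object step by step needs somewhere to keep its plan. It can write the plan down as a chain of thought, but the plan then stays in the transcript. If we ask for the object alone, the unfinished object is the model's only memory. What can be generated then depends on what unfinished objects may look like.

\citet{yang} compare three choices. An \emph{Auto-Regressive Model (ARM)} extends a prefix. A \emph{Masked Diffusion Model (MDM)} fills a fixed canvas in any order. Their \emph{Any-Process MDM (AP-MDM)} can also insert, remask and delete. Their Theorem~3 simulates any-order decoding from left to right by writing an address before each token, which suggests that order alone adds little. Their Theorem~5 uses insertion to generate the two-sided Dyck language, a task that is hard for constant-depth ARM. They argue informally that vanilla MDM has a similar difficulty, since it must fix the distance between matching brackets in advance. This leaves a basic question:

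\begin{center}\textit{Which generation tasks actually require insertion?}\end{center}

We find that \textbf{no context-free language does, although some other tasks provably do.} Both facts have the same explanation. The choice of which cells to leave masked is a memory, and this memory disappears when generation ends. A vanilla MDM can write to it only by committing output tokens to their final positions. With insertion, the positions can be settled later.

\medskip\noindent\textbf{All Context-Free Languages Without Insertion:}~ For every context-free language, a vanilla MDM with a fixed Transformer generates exactly its words of each length (Theorem~\ref{thm:cfl}). This extends the Dyck theorem from one family of languages to the whole class, in a weaker model. The same idea yields an $\mathsf{NP}$-complete support, which a left-to-right model can match only with nearly linearly many extra tokens, under the Exponential Time Hypothesis (Theorem~\ref{thm:eth}).

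\medskip\noindent\textbf{A Lower Bound for Every Unmasking Order:}~ A fixed Transformer with insertion samples a distribution that no polynomial-size any-order model can approximate, assuming collision-resistant hashing (Theorem~\ref{thm:sep}). The bound allows $n^{1-\gamma}$ bits of private memory for any $\gamma>0$, and $n/2$ bits suffice for the task. The closest earlier separation, due to \citet{arnon}, is against orders fixed in advance.

\medskip\noindent\textbf{Universality of Insert and Unmask:}~ Together, the two operations approximate every efficient sampler with a short seed (Theorem~\ref{thm:univ}). Remasking and deletion are not needed for this. The masks are: direct token insertion fails on a binary distribution if one-way functions exist (Theorem~\ref{thm:direct}).

\section{Preliminary}\label{sec:prelim}

\noindent\textbf{Transformer}~~ We use the encoder of \citet[Appendices F and G]{yang}, with average-hard attention, ReGLU activations and positional encoding $i\mapsto i$. It is \emph{fixed} if its depth, width and weights do not depend on the sequence length. Two of our tasks use \emph{index tokens}, as their Theorem~3 does. Index token $t$ is embedded as a flag together with the integer $t$, and the rest of the network is fixed.

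\medskip\noindent\textbf{Vanilla MDM}~~ Let $\Sigma$ be the vocabulary, $q=|\Sigma|\ge2$, and let $\mask$ be the mask. The \emph{canvas} starts as $\mask^n$, after an optional prompt. The Transformer sees only the prompt and the current canvas, and outputs a logit for each cell and token. The confidence of a cell is its largest logit. Each step picks a uniformly random masked cell of maximum confidence, and writes a uniformly random token of maximum logit there. The token rule is the Hardmax sampling of \citet{yang}. Our logits are $0$ or $1$, so we describe a model by its \emph{allowed moves}, the pairs (cell, token) with logit $1$.\footnote{Theorem~\ref{thm:cfl} also holds when confidence is the largest softmax probability, if the vocabulary has one spare token. Give each allowed token probability $1/(q+\frac12)$ and spread the rest evenly over the other tokens. Cells with no allowed move then have the lower confidence $1/(q+1)$.}

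\begin{definition}[Generation]
A vanilla MDM \emph{generates} $L\subseteq\Sigma^*$ if, for every $n\ge1$ with $L\cap\Sigma^n\neq\emptyset$, its output from $\mask^n$ has support exactly $L\cap\Sigma^n$.
\end{definition}

\noindent\textbf{Insert--Unmask AP-MDM}~~ This model starts from a prompt that ends in a separator. In a step, each mask may be unmasked or left in place, and a new mask may be inserted after any position. Generation stops when nothing changes. This is AP-MDM restricted so that no decoded token is remasked and nothing is deleted.

We write $\mathrm{TV}$ for total variation distance, so that $1-\mathrm{TV}(\mu,D)=\sum_x\min\{\mu(x),D(x)\}$.

\section{The Power of Order Alone}

\subsection{Every Context-Free Language}

\finding{1}{The pattern of masks can hold an entire derivation and leave no trace of it in the output.}

\begin{theorem}[Context-Free Generation, Informal]\label{thm:cfl}
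Every context-free language is generated by a vanilla MDM with a fixed Transformer. With a weighted decoder and suitable positional encodings, the construction also samples any weighted grammar in Chomsky normal form exactly, conditioned on length. The formal version is Theorem~\ref{thm:cfl-f}.
\end{theorem}

Suppose the model has decided on the four bits $0110$. It reveals three of them, as either $\mask110$ or $01\mask0$. The mask has four possible positions. That is enough to record the parity of the four bits, which determines the hidden one, and one further bit of the model's choice. A block of constant length can therefore carry a label. The labels on the two sides of an unfilled stretch tell the model which nonterminal must produce it. Once every block is decided, the parities let it fill the remaining masks.

Apply the theorem to two-sided Dyck words followed by one or more \texttt{[EOS]} tokens. A canvas of length $n$ then yields exactly the Dyck words shorter than $n$. A left-to-right model must decide when \texttt{[EOS]} may follow a prefix, which is the $\mathsf{NC}^1$-hard problem in the lower bound of \citet{yang}. \textbf{Their Dyck example therefore already separates any-order from left-to-right generation}, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$.

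\subsection{The Cost of Left-to-Right Simulation}

This is consistent with their Theorem~3, whose simulation writes $O(n)$ additional tokens. If the output must appear verbatim in the transcript, that overhead is nearly necessary for any polynomial-time network.

\begin{theorem}[Extra Tokens Are Necessary, Informal]\label{thm:eth}
A vanilla MDM with a fixed Transformer generates an $\mathsf{NP}$-complete set of strings. Under the Exponential Time Hypothesis, no polynomial-time left-to-right model generates this set with $o(n/\log n)$ extra tokens. The formal version is Theorem~\ref{thm:eth-f}.
\end{theorem}

\section{The Power of Insertion}

\subsection{A Task That No Unmasking Order Solves}\label{sec:sep}

\finding{2}{Insertion helps when the positions of tokens depend on a computation that is not yet finished.}

We prove the lower bound for a class much larger than vanilla MDM.

\begin{definition}[Any-Order Sampler]\label{def:ao}
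An \emph{any-order sampler with $e$ bits of memory} fills $n$ cells in $n$ steps. Each step is a randomized circuit of polynomial size. It reads the prompt, the ordered list of all (cell, token) pairs written so far, and an $e$-bit memory that is initially zero. It outputs an unused cell, a token for that cell, and a new memory.
\end{definition}

This includes the address--token simulation of \citet{yang}, and an MDM with scratch cells, which can be kept in memory. It also includes parallel decoding of the $P$ most confident cells for any $P$, when confidence is a function of the canvas, ties are uniform and tokens are drawn independently. Such a step equals $P$ single steps that all consult an earlier canvas, and the sampler can recover that canvas from its list.

\begin{definition}[Shifted Transcript]\label{def:shift}
The prompt describes a circuit with wires $1,\dots,k$ and a map $\pi:[k]\to[k]$. Each wire is a fair coin or the NAND of two earlier wires. Let $d_1,\dots,d_k$ be the random wire values. The output has $n=2k$ symbols from $\{0,1,\#\}$. Its $j$-th pair is $d_j\,\#$ if $d_{\pi(j)}=0$, and $\#\,d_j$ otherwise.
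\end{definition}

\begin{theorem}[Insertion versus Any Order, Informal]\label{thm:sep}
An insert--unmask AP-MDM with a fixed Transformer samples shifted transcripts exactly. If collision-resistant hash functions exist, then for every $\gamma>0$ there is a distribution of prompts on which every any-order sampler with $n^{1-\gamma}$ bits of memory has expected total variation error $1-n^{-\omega(1)}$. The formal version is Theorem~\ref{thm:sep-f}.
\end{theorem}

With insertion, the model writes $d_1,\dots,d_k$ and then adds the $\#$ symbols. For the lower bound, we let the shifts spell out an error-correcting encoding of a hash of the coins. Each cell that an any-order sampler fills commits it to one bit of this encoding. After a small fraction of its steps, only polynomially many hash values remain possible, but its state is still too short to determine the coins. Finishing twice from that state finds a collision.

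\subsection{Universality, and the Role of Masks}

\finding{3}{Inserting masks and unmasking them is universal for short seeds. Inserting tokens directly is not.}

\begin{theorem}[Universality, Informal]\label{thm:univ}
If a polynomial-size circuit samples a distribution on $\Sigma^n$ from at most $n/(4q^2)-1$ random bits, then an insert--unmask AP-MDM with a polynomial-size network samples it to any inverse-polynomial error. The formal version is Theorem~\ref{thm:univ-f}.
\end{theorem}

The Insertion Transformer \citep{stern} has no masks, and inserts finished tokens. \citet{arnon} showed that stateless samplers of this kind are not universal. Their example uses subexponentially secure one-way functions and tokens whose bit-length is linear in $n$. They asked whether such large tokens are necessary.

\begin{theorem}[Direct Insertion Is Not Universal, Informal]\label{thm:direct}
If one-way functions exist, some distribution on $\{0,1\}^n$ covered by Theorem~\ref{thm:univ} has total variation distance $1-o(1)$ from every polynomial-size stateless sampler that inserts one token per step. The formal version is Theorem~\ref{thm:direct-f}.
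\end{theorem}

The two weaker models fail at opposite ends of generation. An any-order sampler has too little memory at the start. A direct-insertion sampler has too little at the end, because there are fewer short strings than long ones.

\section{Conclusion}

Context-free structure does not call for insertion. Insertion is needed when a model must compute before it can place its tokens, and together with masks it handles every short-seed sampler. These are expressivity results, and we do not claim that standard training finds our networks. The lower bounds rest on the stated hardness assumptions. Theorem~\ref{thm:cfl} uses random tie-breaking, just as the Dyck construction of \citet{yang} uses random insertion points. We leave open whether a deterministic unmasking order suffices for every context-free language. Appendix~\ref{app:related} discusses earlier work.

\appendix

\section{Related Work}\label{app:related}

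\citet{yang}, \citet{svete} and \citet{jiang} show that MDM simulates parallel computation when it has extra cells to work in. \citet{jiang} and \citet{zhang} separate models with and without revision by their number of rounds. Theorem~\ref{thm:sep} instead allows a separate round for every token.

The result closest to Theorem~\ref{thm:cfl} is Theorem~4.4 of \citet{zhang}. It samples a uniform binary word together with its membership bit in a regular language, without revision or scratch cells. It uses a deterministic order, $\mathsf{AC}^0$ networks and only $O(\log n/\log\log n)$ rounds. It thus already shows that an unmasking schedule can take the place of workspace. Our theorem uses $n$ rounds and random ties, generates the language itself, and covers all context-free languages.

\citet{arnon} are closest to Theorems~\ref{thm:sep}--\ref{thm:direct}. They observe that the simulation of \citet{yang} needs postprocessing, separate direct insertion from every fixed order, and use random insertion positions to sample a specially built pseudorandom generator. \citet{lin} use $\mathsf{NP}$-hardness to limit autoregressive models, and the lower bound in Theorem~\ref{thm:eth} is an argument of that kind.

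Several ingredients are classical. Choosing the hidden item by a checksum comes from the analysis of Cheney's card trick \citep{kleber}, and storing data in which cells have been used is the idea of write-once memory codes \citep{wom}. Sampling from a grammar by recursive counting goes back to \citet{hickey}. Rewinding a generator to find collisions is familiar from inaccessible entropy \citep{hrvw}, and hashing has been combined with list recovery by \citet{hios}.

\section{Key Tools}

A \emph{feature} is a number that depends on the current sequence and a position $i$.

\begin{lemma}[Programming a Fixed Transformer]\label{lem:tf}
On sequences of length $n$, fixed Transformers compute constants, the position $i$ and the token embedding. The features they compute are closed under:
\begin{enumerate}
\item sums, products, comparisons of integers, and arbitrary functions of finitely many integer features with fixed finite ranges;
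\item the maximum or minimum of a feature over all positions;
\item the lookup $f(p(i))$, where $f$ is a feature and $p$ is a feature with values in $[n]$;
\item quotient and remainder by a constant $c\ge2$, for integer features with values in $[0,n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~7 of \citet{yang}, a fixed Transformer computes any finite program built from the embeddings by concatenation, linear maps, ReLU, multiplication and $\aha(Q,K,V)$. At position $i$, the last operator averages $V(j)$ over those $j$ that maximize $\langle Q(i),K(j)\rangle$. We reserve one embedding coordinate for the constant $1$.

For integers, $\mathbf 1[a\le b]=[b-a+1]_+-[b-a]_+$. A function of finite-range features is a linear combination of products of equality tests. The maximum of $f$ is $\aha(1,f,f)$. Query $(p,1)$ and key $(2y_j,-y_j^2)$ select the $j$ for which $y_j$ is nearest to $p$. Taking $y_j=j$ gives lookup. Taking $y_j=2c(j-1)$ and $p=2t-c+1$ selects only $j=\lfloor t/c\rfloor+1$, whose distance is at most $c-1$, while all other distances are at least $c+1$.
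\end{proof}

In particular, we can compute $n$ and the first position with a given property. Out-of-range lookups are replaced by a default value using item~1.

\begin{lemma}[Mask Code]\label{lem:code}
Divide $m=2qb$ cells into $b$ \emph{groups} of $2q$ cells. There is a bijection $\Code$ from $\Sigma^m\times\{0,1\}^b$ to the patterns with exactly one mask per group, such that $\Code(v,h)$ agrees with $v$ on its unmasked cells. The token of $v$ under each mask is determined by the pattern of its own group.
\end{lemma}

\begin{proof}
Identify $\Sigma$ with $\mathbb Z_q$ and number the cells of a group $0,\dots,2q-1$. In group $t$, mask cell $qh_t+\sigma_t$, where $\sigma_t\in\{0,\dots,q-1\}$ is the sum modulo $q$ of the group's tokens in $v$. The position of the mask gives $h_t$ and $\sigma_t$. Subtracting the visible tokens from $\sigma_t$ gives the hidden one.
\end{proof}

\section{Proof of Theorem~\ref{thm:cfl}}

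Consider a grammar in Chomsky normal form with nonterminals $\mathcal N$, start symbol $S$ and nonnegative rule weights. The weight of a tree is the product of its rule weights. Let $\wt_A(x)$ be the total weight of parse trees with root $A$ and yield $x$. Apart from the empty word $\epsilon$, every context-free language has the form $L=\{x:\wt_S(x)>0\}$.

\begin{theorem}[Context-Free Generation, Formal]\label{thm:cfl-f}
For every such grammar:
\begin{enumerate}
\item[(a)] A vanilla MDM with a fixed Transformer generates $L$.
\item[(b)] There is a fixed Transformer with exact arithmetic, and a positional encoding of constant dimension that does not depend on $n$, which outputs nonnegative scores with the following property. If $L\cap\Sigma^n\ne\emptyset$ and each step draws a (masked cell, token) pair in proportion to its score, then the output from $\mask^n$ is $x$ with probability proportional to $\wt_S(x)$.
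\end{enumerate}
\end{theorem}

\begin{proof}
We define a process on blocks, refine it to single cells, and then implement it.

\medskip\noindent\textbf{Step 1 (Blocks, Gaps and Types).}
Choose an even constant $b$ such that $m=2qb$ satisfies $2^{b/2}\ge|\mathcal N|(m+1)^2$. Fix an injection $(A,\alpha,\beta)\mapsto\langle A,\alpha,\beta\rangle$ from $\mathcal N\times\{0,\dots,m\}^2$ to $\{0,1\}^{b/2}$ with $\langle S,m,0\rangle=0$.

The first $n\bmod m$ cells form the \emph{head}. The others form $\lfloor n/m\rfloor$ \emph{blocks} of $m$ cells. A block is \emph{sealed} if it shows some $\Code(v,h)$. We call $v$ its content and $h=(h^L,h^R)$ its label, split into equal halves. We treat the filled head as a sealed block with label $0$. We also imagine a sealed block with empty content and label $0$ after the canvas.

A \emph{gap} is the run of $g\ge0$ unsealed blocks between two consecutive sealed blocks. Suppose that $h^R$ of its left neighbor and $h^L$ of its right neighbor have XOR equal to $\langle A,\alpha,\beta\rangle$. The \emph{type} of the gap is then $\tau=(u,A,u')$. Here $u$ is the last $\alpha$ tokens of the left content, or all of it if it is shorter, and $u'$ is the first $\beta$ tokens of the right content. There are finitely many types. Define
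\[
W(\tau,g)=\sum_{w\in\Sigma^{gm}}\wt_A(uwu').
\]
When only the head $u$ has been written, the single gap has type $(u,S,\epsilon)$.

\medskip\noindent\textbf{Step 2 (Splitting a Gap).}
Let $\tau=(u,A,u')$ and $g\ge1$. A \emph{split} $\sigma$ consists of an index $j\in[g]$, nonterminals $B$ and $C$, a word $v\in\Sigma^m$, and factorizations
\[
u=u_0u_1,\qquad v=v_1v_2,\qquad u'=u_2u_3 .
\]
We require $v_1\ne\epsilon$, and also $v_2\neq\epsilon$ if $j=g$. Put $\tau_1=(u_1,B,v_1)$ and $\tau_2=(v_2,C,u_2)$. Let $c(\sigma)$ be the total weight of the partial parse trees with root $A$ and frontier $u_0BCu_3$ in which the leaves $B$ and $C$ are siblings. This finite number does not depend on $j$ or $g$. We claim that for $w=w_1\cdots w_g$ with each $w_i\in\Sigma^m$,
\begin{equation}\label{eq:split}
\wt_A(uwu')=\sum_{\sigma:\,v=w_j}c(\sigma)\;\wt_B(u_1w_{<j}v_1)\;\wt_C(v_2w_{>j}u_2).
\end{equation}
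In a parse tree of $uwu'$, take the lowest common ancestor of the leaves of $w$. Since $|w|\ge2$, it has two children $B,C$, and each covers a nonempty part of $w$. Let $j$ be the block containing the last leaf under $B$. This determines a split, a partial tree and two subtrees. Conversely, graft two such subtrees onto such a partial tree. Each contains a leaf of $w$ and together they contain all of them, so their parent is the lowest common ancestor. This bijection preserves weights, which proves \eqref{eq:split}. Summing over $w$ gives
\[
W(\tau,g)=\sum_\sigma\omega(\sigma),\qquad\text{where }\ \omega(\sigma)=c(\sigma)\,W(\tau_1,j-1)\,W(\tau_2,g-j).
\]

\noindent\textbf{Step 3 (The Process on Blocks).}
The process has three phases.
\begin{enumerate}
\item[(i)] Draw the head $u$ with probability proportional to $W((u,S,\epsilon),\lfloor n/m\rfloor)$.
\item[(ii)] While a nonempty gap exists, take the leftmost one and draw a split with probability $\omega(\sigma)/W(\tau,g)$. Write $\Code(v,h)$ in its $j$-th block, where
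\[
h^L=h^R_{\mathrm{left}}\oplus\langle B,|u_1|,|v_1|\rangle,\qquad
h^R=h^L_{\mathrm{right}}\oplus\langle C,|v_2|,|u_2|\rangle,
\]
and the subscripts refer to the neighbors of the gap. The two new gaps have types $\tau_1$ and $\tau_2$. No other gap changes.
\item[(iii)] Replace each remaining mask, from left to right, by the token that its group determines.
\end{enumerate}
Every gap that arises has $W(\tau,g)>0$. We claim that it ends with content $w$ with probability $\wt_A(uwu')/W(\tau,g)$, whatever happened before. This is trivial for $g=0$. For $g\ge1$, induction shows that, given the split, the two smaller gaps receive independent contents with the claimed laws. Their denominators cancel the two factors $W$ in $\omega(\sigma)$. Splits with $\omega(\sigma)=0$ contribute nothing to \eqref{eq:split}, so that identity gives the claim. Combined with phase~(i), the output is $x$ with probability proportional to $\wt_S(x)$.

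\medskip\noindent\textbf{Step 4 (One Cell per Step, Without Memory).}
In phase~(i), reveal the head from left to right. The next token has probability proportional to the sum of $W((u,S,\epsilon),\lfloor n/m\rfloor)$ over the heads $u$ that extend the resulting prefix. Take this sum as its score. In phase~(iii), give the unique next move score $1$.

In phase~(ii), reveal the $m-b$ visible cells of $\Code(v,h)$ in uniformly random order. Suppose $t<m-b$ of them have been revealed. Call a split \emph{compatible} if its codeword, placed in its block, shows every token revealed so far in the gap. Each compatible split produces the observed sequence of cells with the same probability, $(m-b-t)!/(m-b)!$. Given the whole visible history, the split is therefore distributed in proportion to $\omega$ among compatible splits. So the next move writes $a$ in the masked cell $i$ with probability proportional to
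\begin{equation}\label{eq:score}
\score(i,a)=\sum\bigl\{\omega(\sigma):\ \sigma\text{ is compatible and its codeword shows $a$ at cell }i\bigr\}.
\end{equation}
In every phase, all moves not mentioned have score $0$.

These scores depend only on the current canvas. The phase is (i) if the head has a mask. Otherwise it is (ii) if some group has at least two masks, and (iii) if none does. In phase~(ii), a block is unsealed exactly when one of its groups has at least two masks, including while it is being written. The active gap and its type are thus visible throughout. It follows that the Markov chain defined by the scores has the output law of Step~3.

\medskip\noindent\textbf{Step 5 (The Transformer).}
We apply Lemma~\ref{lem:tf}. By division, each cell computes $n\bmod m$, its block number and its offset. By $O(m)$ lookups it reads the head and its own block. Maxima give the phase. Two minima give the first unsealed block and the first sealed block after it. Hence each cell knows $g$, whether it lies in the active gap, and the index $j$ of its block there. Further lookups read the two neighbors of the gap. One more maximum finds the block of the gap, if any, that has revealed cells.

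Apart from the integers $j$ and $g$, the data used in \eqref{eq:score} have finite range. So
\[
\score(i,a)=\sum_{\tau_1,\tau_2}\kappa_{\tau_1,\tau_2}(i,a)\,W(\tau_1,j-1)\,W(\tau_2,g-j),
\]
where each coefficient is a nonnegative function of finite-range features, among them $\mathbf 1[j=g]$. Likewise, each score in phase~(i) is a nonnegative combination of the numbers $W(\tau,\lfloor n/m\rfloor)$.

For (b), append the vector $(W(\tau,i-1))_\tau$ to the encoding of position $i$. The scores then require only lookups, products and sums.

For (a), we need only know which scores are positive. The language $\{w:\wt_A(uwu')>0\}$ is a quotient of a context-free language by two words, so it is context-free. The set of lengths of a context-free language is ultimately periodic \citep{parikh}. As there are finitely many types, there are constants $g_0$ and $p$ such that $\mathbf 1[W(\tau,g)>0]$ is a function of $\tau$, $\min\{g,g_0\}$ and $g\bmod p$. A fixed Transformer with the plain positional encoding can therefore output the logits $\mathbf 1[\score(i,a)>0]$. The resulting MDM has the same possible transitions as the chain in (b), so its support is $L\cap\Sigma^n$.
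\end{proof}

\section{Proof of Theorem~\ref{thm:eth}}

For $n=8k$, use the tokens $\#,+,-$ and the index tokens $1,\dots,k$. Let $\mathrm{SAT}_n$ consist of $\#^{2k}$ followed by $3k$ (index, sign) pairs which, read three at a time, form a satisfiable 3-CNF formula.

\begin{theorem}[Extra Tokens Are Necessary, Formal]\label{thm:eth-f}
A vanilla MDM with a fixed Transformer has support $\mathrm{SAT}_n$ for every $n=8k$. Consider any left-to-right model with a vocabulary of polynomial size whose possible next tokens are computable in polynomial time. Suppose it writes at most $n+e(n)$ tokens, and a polynomial-time rule then deletes all but $n$ of them. If the result has support $\mathrm{SAT}_n$ and $e(n)=o(n/\log n)$, the Exponential Time Hypothesis is false.
\end{theorem}

\begin{proof}
While some pair of cells $(2t-1,2t)$ with $t\le k$ is fully masked, the MDM may write $\#$ in either cell of the first such pair. Its choice is the value of variable $t$. It then writes the formula from left to right. Every index and sign is allowed in its slot, except that the last sign of a clause must leave the clause true under the chosen assignment. Finally it fills the remaining masks with $\#$. Each decision needs a constant number of operations from Lemma~\ref{lem:tf}. The possible outputs are exactly $\mathrm{SAT}_n$.

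Given the left-to-right model and a string $x$, enumerate the $n^{O(e(n)+1)}=2^{o(k)}$ ways to add at most $e(n)$ tokens to $x$. Test whether any of them is a possible run that the rule reduces to $x$. This decides $\mathrm{SAT}_n$. A 3-CNF formula with $k/3$ clauses has at most $k$ variables, and can be padded to $k$ clauses by repetition. So 3-SAT is solvable in time subexponential in the number of clauses, which refutes the hypothesis \citep{ipz}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

The prompt in Definition~\ref{def:shift} lists three index tokens for each wire $j$: its two inputs (both $0$ for a coin) and $\pi(j)$. A separator follows.

A \emph{collision-resistant hash family} has efficiently samplable keys $\kappa$ and polynomial-time functions $h_\kappa:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$. Every polynomial-size circuit family, given a random key, finds two inputs with the same image only with \emph{negligible} probability, meaning $\lambda^{-\omega(1)}$.

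\begin{theorem}[Insertion versus Any Order, Formal]\label{thm:sep-f}
\leavevmode
\begin{enumerate}
\item[(a)] An insert--unmask AP-MDM with a fixed Transformer samples the shifted transcript of every prompt exactly, in $2n$ steps.
\item[(b)] Unless $\mathsf P=\mathsf{NP}$, no vanilla MDM whose possible moves are computable in polynomial time has the correct support on every prompt.
\item[(c)] Assume a collision-resistant hash family exists, and let $0<\gamma<1$. There are efficiently samplable prompts with output length $n=\lambda^{\Theta(1)}$ such that, for every any-order sampler with $n^{1-\gamma}$ bits of memory, $\mathbb E[1-\mathrm{TV}(\mu,D)]$ is negligible. Here $\mu$ and $D$ are the sampler's law and the target law given the prompt, and the expectation is over the prompt.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Number the separator as cell $0$, and let $t$ be the number of cells after it. There is at most one mask at any time. If there is one and $t\le k$, it is cell $t$, and the model unmasks it to $d_t$. For a gate this takes a constant number of lookups, and for a coin the logits of $0$ and $1$ are tied. If there is a mask and $t>k$, the model unmasks it to $\#$.

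Suppose there is no mask. If $t<k$, insert one at the end. If $t=2k$, stop. Otherwise $t=k+j-1$ for some $j\in[k]$, and the canvas holds $j-1$ finished pairs followed by $d_j,\dots,d_k$. Thus $d_i$ is the bit among cells $2i-1,2i$ if $i<j$, and is in cell $i+j-1$ if $i\ge j$. Look up $d_{\pi(j)}$ and insert a mask after cell $2j-1-d_{\pi(j)}$. Lemma~\ref{lem:tf} implements these rules.
\end{proof}

\begin{proof}[Proof of (b)]
Take a circuit whose inputs are coins and whose output is wire $k$, and set $\pi(j)=k$ for all $j$. In a valid string, $\#$ occupies exactly the odd cells if $d_k=1$, and exactly the even cells otherwise. So any single move determines $d_k$. If the support is correct, the circuit is satisfiable exactly when some possible first move indicates $d_k=1$.
\end{proof}

\begin{proof}[Proof of (c)]
We construct the prompts, examine the sampler early in its run, and then rewind it.

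\medskip\noindent\textbf{Step 1 (The Prompt).}
Choose an integer $c\ge1$ such that, for large $\lambda$, a NAND circuit for $h_\kappa$ with at most $\lambda^c$ gates can be built efficiently from $\kappa$. Put $\varepsilon=\lambda^{-c-1}$. By \citet{aghp}, there is a code $E:\{0,1\}^\lambda\to\{0,1\}^N$, with length and encoding time $\mathrm{poly}(\lambda/\varepsilon)$, in which the encodings of distinct messages agree in at most $(1+\varepsilon)N/2$ places.

Let $k=4N\lambda^{c'}$ and $n=2k$. Take the integer constant $c'\ge c+1$ large enough that $E$ has a NAND circuit with at most $k/4$ gates and $n^{1-\gamma}\le k\lambda^{-c}$. Put $B=k/(4\lambda^c)$ and $s=B\lambda$. For $\rho=(\rho_1,\dots,\rho_B)\in(\{0,1\}^\lambda)^B$, define
\[
y_1=\rho_1,\qquad y_i=h_\kappa(y_{i-1},\rho_i),\qquad H(\rho)=y_B .
\]
A collision for $H$ gives one for $h_\kappa$, at the last call whose two inputs differ \citep{merkle,damgard}.

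The circuit in the prompt has $s\le k/4$ coins $\rho$, and computes $E(H(\rho))$ with at most $k/2$ gates. We pad it with dummy gates to $k$ wires. Let $\bar E(y)\in\{0,1\}^k$ be $E(y)$ repeated $k/N$ times, and let $\pi(j)$ be the wire carrying bit $j$ of $\bar E(H(\rho))$. The only randomness in the prompt is $\kappa$.

Fix $\kappa$. The target $D$ is uniform on $2^s$ \emph{valid} strings, one for each $\rho$. A valid string displays its $\rho$, and we call $H(\rho)$ its hash.

\medskip\noindent\textbf{Step 2 (The Early State Is Short).}
Let $Z$ be the sampler's list and memory after $r=4\varepsilon k$ steps. For large $\lambda$, the base-two logarithm of the number of values of $Z$ is at most
\[
r\log_2(3n)+n^{1-\gamma}\le 2k\lambda^{-c}=8s/\lambda\le s/2 .
\]

\noindent\textbf{Step 3 (The Early State Nearly Fixes the Hash).}
The $r$ filled cells meet at least $2\varepsilon k$ pairs. In a valid string with hash $y$, either cell of pair $j$ determines $\bar E(y)_j$. Suppose that $t$ distinct hashes occur among the valid strings consistent with $Z$. Write their repeated encodings as vectors $v_1,\dots,v_t\in\{\pm1\}^k$. They all agree on at least $2\varepsilon k$ coordinates, and distinct ones have inner product at most $\varepsilon k$. As in the Johnson bound,
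\[
2\varepsilon k\,t^2\le\|v_1+\dots+v_t\|^2\le tk+\varepsilon k\,t^2 .
\]
Hence $t\le1/\varepsilon$.

\medskip\noindent\textbf{Step 4 (Rewinding).}
Call $x$ \emph{light} if it is valid and $\mu(x)\le2^{-3s/4}$. Let $p$ be the probability that the output is light. At most $2^{3s/4}$ valid strings are not light, so
\begin{equation}\label{eq:overlap}
1-\mathrm{TV}(\mu,D)\le p+2^{-s/4}.
\end{equation}
Run the sampler for $r$ steps to obtain $Z$. Then finish twice with independent randomness, obtaining $X$ and $X'$. Let $p_z=\Pr[X\text{ is light}\mid Z=z]$. By Step~3, this probability is divided among at most $1/\varepsilon$ hashes. The Cauchy--Schwarz inequality gives
\[
\Pr[X,X'\text{ are light and have the same hash}]\ge\varepsilon\,\mathbb E[p_Z^2]\ge\varepsilon p^2 .
\]
On the other hand, Step~2 gives
\[
\Pr[X=X'\text{ and $X$ is light}]=\sum_z\sum_{x\text{ light}}\Pr[Z=z,X=x]\,\Pr[X'=x\mid Z=z]\le2^{s/2}\cdot2^{-3s/4}.
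\]
So with probability at least $\varepsilon p^2-2^{-s/4}$, the coins displayed in $X$ and $X'$ form a collision for $H$.

This attack is a polynomial-size circuit that takes $\kappa$ as input. It never needs to test whether a string is light. Collision resistance makes $\varepsilon\,\mathbb E_\kappa[p^2]$ negligible, because $s\ge\lambda$. Since $1/\varepsilon$ is polynomial, $\mathbb E_\kappa[p]$ is negligible too. Averaging \eqref{eq:overlap} over $\kappa$ finishes the proof.
\end{proof}

The exponent in the memory bound is optimal. With $k=n/2$ bits, a sampler can store all wire values in its first step and then write from left to right.

\section{Proof of Theorem~\ref{thm:univ}}

\begin{theorem}[Universality, Formal]\label{thm:univ-f}
Fix $\Sigma$. Let $G:\{0,1\}^s\to\Sigma^n$ be a circuit with $n\ge4q^2(s+1)$, and let $\eta>0$. There is an insert--unmask AP-MDM, whose network is a randomized circuit of size $\mathrm{poly}(|G|,n,1/\eta)$, with output within total variation distance $\eta$ of $G(\rho)$ for uniform $\rho$. It takes at most $2n$ steps and acts at one position per step.
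\end{theorem}

\begin{proof}
Divide the first $2qs$ output cells into $s$ groups as in Lemma~\ref{lem:code}, and call them the \emph{left part}. The remaining \emph{right part} contains at least $q^2(s+1)$ consecutive disjoint triples, since $2q\le q^2$. So for each $\rho$, some pair $aa'\in\Sigma^2$ begins at least $s+1$ of these triples in $G(\rho)$. Take the lexicographically first such pair. Encode bit $1$ by the \emph{record} $aa'\mask$, and bit $0$ by the record $a\mask\mask$. Let $T(\rho)$ be the concatenated records of $1,\rho_1,\dots,\rho_s$. It has length $\ell=3(s+1)<n$.

\medskip\noindent\textbf{Phase 1 (Length Below $\ell$: Draw the Seed).}
First insert one mask. From then on the canvas is $w\mask$, where $w$ is a prefix of some $T(\rho)$. The model draws the next symbol of $T(\rho)$ conditioned on $w$. It writes that symbol in the last cell, or leaves the cell masked if the symbol is $\mask$, and inserts a new mask after it. Since $T(\rho)$ ends in $\mask$, the canvas at length $\ell$ is distributed as $T(\rho)$.

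To draw the symbol, the network samples $R$ uniform seeds that extend the bits already recorded in $w$. A bit counts as recorded once the second cell of its record is in $w$. The network uses the first sampled seed for which $w$ is a prefix of $T(\rho)$, and fails if there is none. Conditioned on success, the draw is exact.

Given its length and the recorded bits, $w$ depends only on $aa'$, so it takes at most $q^2$ values. A value with conditional probability $p$ occurs and causes failure with probability at most $p(1-p)^R\le1/R$. The total failure probability is therefore at most $nq^2/R$. We take $R=\lceil nq^2/\eta\rceil$. All later steps are deterministic.

\medskip\noindent\textbf{Phase 2 (Length in $[\ell,n)$: Move the Records).}
The maximal runs of unmasked tokens have lengths $2,1+\rho_1,\dots,1+\rho_s$. The network reads $\rho$ from them and computes $x=G(\rho)$. Its target is the canvas of length $n$ that has the records in the first $s+1$ triples of the right part where $x$ begins with $aa'$, and masks elsewhere. Each step inserts a mask into the leftmost run of masks that is shorter than in the target, counting the initially empty run after the separator. The runs of tokens do not change, so $\rho$ stays readable. At length $n$, every revealed token agrees with $x$.

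\medskip\noindent\textbf{Phase 3 (Length $n$: Fill the Masks).}
While some group has at least two masks, read $\rho$ from the right part and reveal the next visible cell of $\Code(x_1\cdots x_{2qs},\rho)$ in the left part. Then, while the right part has a mask, read $\rho$ from the left part and fill the next such mask from $x$. Finally, fill the remaining mask of each group with the token that the group determines. The output is $x$. There are $n$ steps that insert and at most $n$ other steps.
\end{proof}

\section{Proof of Theorem~\ref{thm:direct}}

A \emph{direct-insertion sampler} starts from the empty string and takes $n$ steps. Each step is a polynomial-size randomized circuit that reads the current string and inserts one token anywhere in it. No other state is kept.

\begin{theorem}[Direct Insertion Is Not Universal, Formal]\label{thm:direct-f}
Assume there are one-way functions secure against polynomial-size circuits. There are polynomial-size circuits $G_n:\{0,1\}^{\lfloor n/20\rfloor}\to\{0,1\}^n$ whose output law $D$ satisfies $\mathrm{TV}(\mu,D)=1-o(1)$ for the output law $\mu$ of every direct-insertion sampler.
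\end{theorem}

\begin{proof}
By \citet{hill}, there is a generator from $\lfloor n/20\rfloor$ to $n$ bits whose output is indistinguishable from uniform by polynomial-size circuits. Compose it with $x\mapsto\alpha x+\beta$ over $\mathbb F_{2^n}$, where $\alpha\ne0$. Any fixed choice of this permutation preserves pseudorandomness. A random choice sends two distinct strings to a uniform pair of distinct strings.

Let $t_0=\lceil\log_2n\rceil$. At most $(2n^2)^{t_0}$ strings of length $n$ share a subsequence of length $n-t_0$ with a given one. For large $n$ we have $2^{n/10}(2n^2)^{t_0}<2^n-1$. By a union bound, we can fix $\alpha,\beta$ so that no two distinct outputs share such a subsequence. This defines $G_n$, whose outputs we call \emph{valid}.

Suppose that $1-\mathrm{TV}(\mu,D)\ge\delta$ for a constant $\delta>0$ and infinitely many $n$. Fix a constant $t$ with $2^{-t}\le\delta^2/16$, and consider such $n$ with $t_0\ge t$. For $w\in\{0,1\}^{n-t}$, let $P(x\mid w)$ be the probability that the last $t$ steps turn $w$ into $x$. Define
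\[
A_\theta=\{x:\ P(x\mid w)\ge\theta\text{ for some }w\}.
\]
Each $w$ is a subsequence of at most one valid string. Conditioning on $w$ therefore shows that the sampler outputs a valid string outside $A_{\delta/2}$ with probability at most $\delta/2$. Since $\sum_x\min\{\mu(x),D(x)\}\ge\delta$, it follows that $D(A_{\delta/2})\ge\delta/2$. On the other hand, each $w$ contributes at most $4/\delta$ strings to $A_{\delta/4}$. A uniform string thus lies in $A_{\delta/4}$ with probability at most $2^{-t}\cdot4/\delta\le\delta/4$.

Given $x$, enumerate its at most $n^t$ subsequences $w$ of length $n-t$, and estimate each $P(x\mid w)$ from $n$ independent runs. Accept if some estimate is at least $3\delta/8$. By Hoeffding's inequality, this test accepts strings in $A_{\delta/2}$ and rejects strings outside $A_{\delta/4}$, each with probability $1-o(1)$. It has polynomial size and distinguishes $D$ from uniform with advantage at least $\delta/4-o(1)$, a contradiction.
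\end{proof}

\end{document}
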